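\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assump}{Assumption}

\newcommand{\E}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ys}{\mathrm{y}^\star}
\newcommand{\us}{\mathrm{u}^\star}

\begin{document}

\title{Cluster Synthesis with Identical Controllers in Large Networks of Passive Agents using Ordered Circulations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cluster synthesis problem of Sharf and Zelazo asks for an oriented graph and one controller, copied on every edge, that drive diffusively coupled agents to clusters of prescribed sizes at prescribed values. We solve it for every network of $n\ge100$ agents that are output-strictly passive at each steady-state, with radially unbounded storage functions. When a common constant input is allowed, the only requirement is that each prescribed value be a steady-state output of its agent. The agents may be heterogeneous and vector-valued. The graph has maximum degree $O(\log^5n)$, and the agent models enter the design only through the common input and a lower bound on one gain. We also show that the problem can be unsolvable for three agents, and that designs based on graph symmetry fail for some arbitrarily large networks.
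\end{abstract}

\section{Introduction}\label{sec.Intro}
Passivity allows the agents, the controllers and the graph of a multi-agent system to be studied separately \cite{Arcak2007}. In its equilibrium-independent form, it identifies the steady-states of a diffusively coupled network with the solutions of network optimization problems \cite{Burger2014}. This leads to a synthesis procedure: an output vector can be made a steady-state exactly when the inputs needed to hold it sum to zero \cite{Sharf2017}, \cite[Cor.~2]{SharfMIMO}. The procedure gives each edge its own controller, which stores the relative output desired on that edge.

Sharf and Zelazo \cite{Sharf2019} asked what can be done when all the controllers are the same. They showed that agents exchanged by a symmetry of the network reach the same output. They then posed the \emph{cluster synthesis problem}, in which a graph and a common controller must produce clusters of given sizes at given values. They solved an instance with five agents and two clusters, and left the general case open. Their later works \cite{Sharf2022a,Sharf2022b} construct graphs whose automorphism orbits have any given sizes, but do not prescribe the values. They also prove that such graphs may need a quadratic number of edges. Other approaches obtain clusters from bounded couplings between heterogeneous agents \cite{Burger2013}, from equitable partitions and their variants \cite{Gambuzza2021,Neuberger2018}, or from individually designed edge weights \cite{Li2026}.

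The difficulty with prescribed values is monotonicity. Under a common passive controller, an edge with a larger relative output must carry a flow that is at least as large. Hence the target dictates the order of all the steady-state flows, while the agents dictate their sum at every vertex. We reconcile these demands with a circulation whose values increase strictly with the relative output. The agents do not feel a circulation, and adding a large multiple of it puts any flow in the right order. Its role resembles that of a self-stress in a tensegrity framework \cite{Connelly1982}. Most of the work is to prove that it exists. The contributions are as follows.
\begin{itemize}
\item We prove that every configuration of $n\ge100$ points on a line has such a circulation on some connected simple graph, and that maximum degree $O(\log^5n)$ suffices (Theorems \ref{thm.Dense} and \ref{thm.Sparse}).
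\item We solve cluster synthesis for $n\ge100$ output-strictly passive agents with radially unbounded storage functions. For these agents, identical controllers reach every steady-state output that edge-dependent controllers can reach. The same holds for smaller networks if there are $K\ge2$ clusters, each with more than $K$ agents. For passive agents without feedthrough, we obtain the prescribed relative outputs (Theorem \ref{thm.Main} and Corollary \ref{cor.Synthesis}).
\item We give a three-agent target that no graph and common monotone controller can produce, and arbitrarily large targets that cannot be produced with the clusters as automorphism orbits (Proposition \ref{prop.Impossible}).
\end{itemize}

Section \ref{sec.Background} fixes the model. Section \ref{sec.Main} constructs the controller and the graph, and Section \ref{sec.Cases} contains the negative result and a worked design.

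\paragraph*{Notations}
A graph $\G=(\V,\EE)$ has vertex set $\V=\{1,\dots,n\}$, no loops, and at most one edge between any two vertices. Every edge is oriented, and connectivity refers to the underlying undirected graph. For an edge $e=(i,j)$ from $i$ to $j$, the incidence matrix has $\E_{ie}=1$, $\E_{je}=-1$, and zeros elsewhere in that column. It acts blockwise on stacked vectors in $\R^p$. Thus $(\E\mu)_i$ is the net outflow of the flow $\mu$ at $i$. We call $\mu$ a \emph{circulation} if $\E\mu=0$. Norms are Euclidean and logarithms are binary.

\section{Background: Passivity and Diffusive Coupling}\label{sec.Background}
This section recalls the setting of \cite{Burger2014,SharfMIMO,Sharf2019} and states the regularity we use.

\subsection{Passive Agents}
The agents are systems
\[
\Sigma_i:\quad \dot x_i=f_i(x_i,u_i),\quad y_i=h_i(x_i,u_i),\qquad u_i,y_i\in\R^p,
\]
with $f_i,h_i$ locally Lipschitz. Let $k_i$ be the set of steady-state input-output pairs of $\Sigma_i$, and let $k_i^{-1}(\mathrm y)$ be the set of inputs paired with $\mathrm y$. We call $\Sigma_i$ \emph{passive} at $(\mathrm u,\mathrm y)\in k_i$ if there are a radially unbounded $C^1$ storage function $S_i\ge0$ and a constant $\rho_i\ge0$ with
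\begin{equation}\label{eq.Passive}
\dot S_i\le (y_i-\mathrm y)^T(u_i-\mathrm u)-\rho_i\|y_i-\mathrm y\|^2 .
\end{equation}
It is \emph{output-strictly} passive there if $\rho_i>0$. We work under either of two assumptions.

\begin{assump}\label{as.1}
Each agent is output-strictly passive at each of its steady-state pairs.
\end{assump}

\begin{assump}\label{as.2}
Each agent is passive at each of its steady-state pairs, and $h_i$ does not depend on $u_i$.
\end{assump}

A scalar system is \emph{maximal equilibrium-independent passive} (MEIP) if it is passive at all its steady-state pairs and these pairs form a maximal monotone relation \cite{Burger2014}. We use the same name for the vector version of \cite{SharfMIMO}, in which the relation is maximal cyclically monotone.

\subsection{Diffusively Coupled Networks and Cluster Synthesis}
Each edge $e$ carries a controller with input $\zeta_e$ and output $\mu_e$. The interconnection is
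\begin{equation}\label{eq.Loop}
\zeta=\E^Ty,\qquad u_i=\mathrm w-(\E\mu)_i ,
\end{equation}
where $\mathrm w\in\R^p$ is a constant input common to all agents.

A \emph{target} is a vector $\ys\in(\R^p)^n$, and its \emph{clusters} are the maximal sets of agents with equal target values. The cluster synthesis problem asks for a graph, one MEIP controller to be used on all edges, and an input $\mathrm w$, such that $y(t)\to\ys$. As in \cite{Sharf2019}, the orientation and the common input are part of the design.

Summing \eqref{eq.Loop} over the agents shows that, whatever the graph and the controllers, $\ys$ can be a steady-state output only if
\begin{equation}\label{eq.Necessary}
n\mathrm w\in\sum_{i=1}^n k_i^{-1}(\ys_i).
\end{equation}

\section{Ordered Circulations and Cluster Synthesis}\label{sec.Main}
We first reduce the problem to a question about flows. We then answer that question and combine the results.

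\subsection{From Circulations to Controllers}
Let $q=\nabla\Phi$ be the globally Lipschitz gradient of a convex function $\Phi:\R^p\to\R$. For a gain $\alpha>0$ and $\kappa\in\{0,1\}$, consider the controller
\begin{equation}\label{eq.Controller}
\Pi:\quad \dot\eta=\zeta-q(\eta),\qquad \mu=\alpha\eta+\kappa\,(\zeta-q(\eta)).
\end{equation}
On a region where $q$ is constant, this is an integral or proportional-integral controller with that constant as its set-point. Different copies can therefore settle at different set-points.

\begin{prop}\label{prop.Passive}
The controller \eqref{eq.Controller} is MEIP. At each steady-state $(\eta^\star,\zeta^\star,\mu^\star)$ it has a radially unbounded storage function $W\ge0$ such that, for some $\varepsilon>0$,
\[
\dot W\le(\zeta-\zeta^\star)^T(\mu-\mu^\star)-\kappa\varepsilon\|\zeta-\zeta^\star\|^2 .
\]
\end{prop}
\begin{proof}
The steady-state relation is $\zeta=q(\mu/\alpha)$. It is the inverse of the gradient of a convex function, so it is maximal cyclically monotone \cite{Rockafellar1966}. Let tildes denote deviations from the steady-state, with $\tilde q=q(\eta)-q(\eta^\star)$, and set
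\[
W=\tfrac{\alpha}{2}\|\tilde\eta\|^2+\kappa\big(\Phi(\eta)-\Phi(\eta^\star)-q(\eta^\star)^T\tilde\eta\big).
\]
Convexity gives $W\ge\frac\alpha2\|\tilde\eta\|^2$. Since $\dot\eta=\tilde\zeta-\tilde q$, we have
\[
\tilde\zeta^T\tilde\mu-\dot W=\alpha\,\tilde\eta^T\tilde q+\kappa\|\tilde\zeta-\tilde q\|^2 .
\]
If $\lambda>0$ is a Lipschitz constant of $q$, then $\tilde\eta^T\tilde q\ge\|\tilde q\|^2/\lambda$ \cite{Baillon1977}. The claim follows with $\varepsilon=\frac12\min\{1,\alpha/\lambda\}$.
\end{proof}

\begin{defn}
Let $\zeta^\star=\E^T\ys$. A map $q$ as above \emph{fits} $(\G,\ys)$ if there is an $\R^p$-valued circulation $\bar\sigma$ such that, for every edge $e$, $q(\eta)=\zeta_e^\star$ whenever $\|\eta-\bar\sigma_e\|\le1$.
\end{defn}

\begin{prop}\label{prop.Convergence}
Let $\G$ be connected, let $q$ fit $(\G,\ys)$, and place \eqref{eq.Controller} on every edge. Suppose that there are $\mathrm y_0\in\R^p$ and inputs $\us_i$ with
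\begin{equation}\label{eq.Conditions}
\us_i\in k_i^{-1}(\ys_i+\mathrm y_0),\qquad \sum_i\us_i=n\mathrm w,\qquad \sum_i\|\us_i-\mathrm w\|\le\alpha .
\end{equation}
Then the following hold from every initial condition.
\begin{enumerate}
\item[i)] Under Assumption \ref{as.1} with $\kappa=0$, $y_i(t)\to\ys_i+\mathrm y_0$ for all $i$.
\item[ii)] Under Assumption \ref{as.2} with $\kappa=1$, $y_i(t)-y_j(t)\to\ys_i-\ys_j$ for all $i,j$.
\end{enumerate}
\end{prop}
\begin{proof}
There is a flow $\nu$, supported on a spanning tree, with $\us_i=\mathrm w-(\E\nu)_i$. Up to sign, its value on a tree edge is the sum of $\us_i-\mathrm w$ over one side of that edge. Hence $\|\nu_e\|\le\alpha$. Put $\eta^\star=\bar\sigma+\nu/\alpha$ and $\mu^\star=\alpha\eta^\star$. Then $q(\eta_e^\star)=\zeta_e^\star$ and $\E\mu^\star=\E\nu$, so these values form a steady-state of the network with outputs $\ys_i+\mathrm y_0$.

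Let $V$ be the sum of all the storage functions at this steady-state. The supply rates cancel by \eqref{eq.Loop}, as in \cite{Arcak2007,Burger2014}, leaving
\[
\dot V\le-\sum_i\rho_i\|y_i-\ys_i-\mathrm y_0\|^2-\kappa\varepsilon\|\zeta-\zeta^\star\|^2 .
\]
In both cases there is no algebraic loop, so the network is a locally Lipschitz differential equation. As $V$ is radially unbounded, every solution is bounded and exists for all $t\ge0$. Consequently $y$ and $\zeta$ are bounded and Lipschitz in time. The right-hand side above is integrable and uniformly continuous, so it tends to zero by Barbalat's lemma \cite{Khalil2002}. This proves i), and ii) follows because $\G$ is connected.
\end{proof}

It remains to find a graph for which a fitting map exists. This turns out to be a one-dimensional question.

\begin{defn}
Let $z\in\R^n$. The \emph{drop} of an edge $e=(i,j)$ is $d_e=z_i-z_j$. A real circulation $\sigma$ is \emph{ordered} if $d_e<d_f$ implies $\sigma_e<\sigma_f$. We call $z$ \emph{orderable on} $\G$ if $\G$ is connected and carries an ordered circulation. We call $z$ \emph{orderable} if this holds for some $\G$.
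\end{defn}

\begin{prop}\label{prop.Fit}
Choose $\xi\in\R^p$ so that $v\mapsto\xi^Tv$ is injective on the finite set $\{\ys_i-\ys_j: i,j\in\V\}$, and put $z_i=\xi^T\ys_i$. If $z$ is orderable on $\G$, then some smooth bounded $q$ fits $(\G,\ys)$.
\end{prop}
\begin{proof}
Let $\sigma$ be an ordered circulation. List the distinct vectors $\zeta^\star_e$ as $v_1,\dots,v_L$, with $t_l=\xi^Tv_l$ strictly increasing. There are thresholds $-\infty=\theta_0<\theta_1<\dots<\theta_L=\infty$ such that $\theta_{l-1}<\sigma_e<\theta_l$ whenever $\zeta^\star_e=v_l$. As in \cite{Rockafellar1966}, we use a maximum of affine functions. Let
\[
A_l(\eta)=v_l^T\eta-\beta_l,\qquad \beta_1=0,\qquad \beta_{l+1}=\beta_l+\theta_l(t_{l+1}-t_l).
\]
For real $s$ we have $A_{l+1}(s\xi)-A_l(s\xi)=(t_{l+1}-t_l)(s-\theta_l)$. So if $\zeta_e^\star=v_l$, then $A_l$ is strictly larger than all other $A_j$ at $\bar\sigma_e=\sigma_e\xi$, and hence on a ball around that point. Multiplying $\sigma$, the $\theta_l$ and the $\beta_l$ by one large constant, we may assume that all these balls have radius $3$.

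Let $\Phi$ be the convolution of $\max_lA_l$ with a smooth probability density supported in the unit ball. Then $\Phi$ is smooth and convex, its gradient and Hessian are bounded, and $\nabla\Phi=\zeta_e^\star$ within distance $1$ of $\bar\sigma_e$.
\end{proof}

\begin{rem}
For scalar targets, ordered circulations are necessary if one graph is to serve all agents. Suppose that for every $b$ with zero sum there are a monotone relation $\gamma$ and flows $\mu_e\in\gamma(d_e)$ with $-\E\mu=b$. Then $\G$ is connected, and for $b=\E d$ the flow $\mu+d$ is an ordered circulation.
\end{rem}

\subsection{Existence of Ordered Circulations}
Call an edge \emph{descending} if its drop is positive and \emph{ascending} if its drop is negative. The \emph{length} of a pair $\{i,j\}$ is $|z_i-z_j|$. We first note that strict inequalities are needed only on a connected part of the graph.

\begin{prop}\label{prop.Strict}
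Let $\sigma$ be a circulation on $\G$, and let $\HH$ be a connected spanning subgraph. Suppose that $d_e<d_f$ implies $\sigma_e\le\sigma_f$, with strict inequality if $e$ or $f$ lies in $\HH$. Then $z$ is orderable on $\G$.
\end{prop}
\begin{proof}
Since $\HH$ is connected and spanning, there is a circulation $\nu$ with $\nu_e=d_e$ for all $e$ outside $\HH$. For small $\varepsilon>0$, the circulation $\sigma+\varepsilon\nu$ is ordered.
\end{proof}

This already settles targets with few, large clusters.

\begin{prop}\label{prop.Large}
If $z$ takes $K\ge2$ distinct values, each more than $K$ times, then $z$ is orderable.
\end{prop}
\begin{proof}
Run a directed cycle with flow $3/2$ through each cluster. Label the $K-1$ gaps between consecutive clusters by $g=2,\dots,K$ in order of length, breaking ties arbitrarily. Across the gap labelled $g$, place a complete bipartite graph with $g+1$ vertices on each side. Let one perfect matching descend with flow $g$, and let the other edges ascend with flow $1$. This is a circulation. Proposition \ref{prop.Strict} applies, with $\HH$ formed by the cycles and the descending edges.
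\end{proof}

For a general target there may be no equal values to exploit. A small perturbation of $z$ preserves all strict inequalities between drops, so an ordered circulation for the perturbed vector is also ordered for $z$. In the next two theorems we may therefore assume that $z_1<\dots<z_n$ and that all pairs have different lengths.

Both constructions have two layers. The first is a connected spanning graph $\HH$ of descending edges, with flows $g_e>1$ that increase strictly with length. We call $\ell_v=(\E g)_v$ the \emph{load} of the vertex $v$. The second layer consists of ascending edges with flow $1$, placed on pairs outside $\HH$, which deliver a net inflow $\ell_v$ to each $v$. By Proposition \ref{prop.Strict}, $z$ is orderable on the union of two such layers. Thus the loads have to be integers, and small enough for a simple graph to return them.

\begin{thm}\label{thm.Dense}
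If $n\ge100$, then every $z\in\R^n$ is orderable.
\end{thm}
\begin{proof}
\emph{Step 1: the descending layer.} Choose an integer $m\equiv n \pmod 2$ with $n/5-2<m\le n/5$, and let $N=(n-m)/2$. Then $N\ge m+2$. Name the $N$ highest vertices $b_1,\dots,b_N$, going upward. Name the other $N+m$ vertices, going downward,
\[
a_1,c_1,a_2,c_2,\dots,a_m,c_m,a_{m+1},a_{m+2},\dots,a_N .
\]
Take the following descending edges and flows:
\[
b_ta_t:\ t+\tfrac13\quad(t\le N),\qquad
b_{t+1}a_t:\ t+\tfrac23\quad(t<N),\qquad
b_{t+1}c_t:\ t+1\quad(t\le m).
\]
They form a spanning tree. When they are listed by increasing flow, each spans an interval of the line that contains the previous one. So the flows increase with length, whatever $z$ is.

Now add the edge $b_1a_N$. Give it the least flow $g^\circ\in\frac23+\mathbb Z$ that exceeds the flows of all shorter tree edges, and add $1$ to the flow of every longer tree edge. The flows still increase strictly with length. The new edge is longer than $b_1a_1$ and shorter than $b_Na_N$, so $\frac53\le g^\circ\le N+\frac23$. The resulting graph $\HH$ has $n$ edges and maximum degree $3$. Each $a_t$ and each $b_t$ meets exactly one flow in $\frac13+\mathbb Z$ and one in $\frac23+\mathbb Z$, and all other flows are integers. Hence all the loads are integers.

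\emph{Step 2: a cut condition.} Orient every pair outside $\HH$ upward and give it capacity $1$. For $S\subseteq\V$, let $\mathrm{in}(S)$ and $\mathrm{out}(S)$ count these arcs entering and leaving $S$. The loads sum to zero. By Gale's feasibility theorem \cite{Gale1957} and integrality of network flows, the ascending layer exists if and only if $\sum_{v\in S}\ell_v\le\mathrm{in}(S)$ for every $S$. With
\[
D_v=2\ell_v+\mathrm{out}(\{v\})-\mathrm{in}(\{v\}),
\]
this condition reads $\sum_{v\in S}D_v\le\mathrm{in}(S)+\mathrm{out}(S)$. The $D_v$ sum to zero, and at most $\min\{3|S|,n\}$ edges of $\HH$ cross the cut defined by $S$. It is therefore enough to prove
\begin{equation}\label{eq.Cut}
\Big|\sum_{v\in S}D_v\Big|\le |S|(n-|S|)-\min\{3|S|,n\}\qquad\text{whenever }|S|\le n/2 .
\end{equation}

\emph{Step 3: verification.} Let $\pi_v$ be the number of vertices above $v$ minus the number below it. Then $D_v=\pi_v\pm(2|\ell_v|+\deg_\HH v)$, with the plus sign for the $b_t$ and the minus sign otherwise. This gives the following ranges.
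\[
\begin{array}{l|c|c|c|c}
v&\deg_\HH v&\pi_v&|\ell_v|&D_v\\ \hline
a_t,\ t\le m+1&2&4t-3-m&[2t+1,\,2t+3]&[-m-11,\,-m-7]\\
a_t,\ m+2\le t<N&2&2t-1+m&[2t+1,\,2t+3]&[m-2t-9,\,m-2t-5]\\
a_N&2&2N-1+m&[N+3,\,2N+2]&[m-2N-7,\,m-9]\\
c_t&1&4t-1-m&[t+1,\,t+2]&[2t-m-6,\,2t-m-4]\\
b_1&2&-1-m&[3,\,N+2]&[7-m,\,2N-m+5]\\
b_t,\ 2\le t\le m+1&3&1-2t-m&[3t,\,3t+3]&[4t-m+4,\,4t-m+10]\\
b_t,\ t\ge m+2&2&1-2t-m&[2t,\,2t+2]&[2t-m+3,\,2t-m+7]
\end{array}
\]
In particular,
\[
|D_v|\le\max\{2N-m+7,\,3m+14\}\le0.6n+14\le0.74n .
\]
If $|S|\le0.23n$, then $n-|S|-3\ge0.74n$, and \eqref{eq.Cut} follows.

For larger sets we bound the total excess of $\pm D_v$ over $\tau=m+11\le0.31n$. The value $-D_v$ can exceed $\tau$ only at $a_t$ with $t\ge m+2$, and then by at most $2(t-m-1)$. These excesses total at most $(N-m)^2$.

The value $D_v$ can exceed $\tau$ only at the $b_t$. The excess is at most $2(t-m-2)$ for $t\ge m+2$, and at most $2(N-m-1)$ for $t=1$. These again total at most $(N-m)^2$. For $t=m+1,m,\dots,2$, the excesses are bounded by the positive parts of $2m+3,\,2m-1,\,2m-5,\dots$. The first $j$ terms of this sequence sum to $j(2m+5-2j)\le(2m+5)^2/8$.

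Since $N-m\le0.2n+3\le0.23n$ and $2m+5\le0.45n$, the total excess for either sign is at most
\[
(0.23n)^2+(0.45n)^2/8<0.08n^2 .
\]
Write $|S|=xn$ with $0.23\le x\le0.5$. The left side of \eqref{eq.Cut} is at most $(0.31x+0.08)n^2$, and the right side is at least $(x(1-x)-0.01)n^2$. So we need $x(0.69-x)\ge0.09$. This concave function equals $0.1058$ at $x=0.23$ and $0.095$ at $x=0.5$, which completes the proof.
\end{proof}

The descending layer in this proof is explicit, and the ascending layer is found by one maximum-flow computation.

\subsection{Sparse Ordered Circulations}
The graph of Theorem \ref{thm.Dense} has order $n^2$ edges, because its descending flows grow to order $n$. To obtain a sparse graph we keep these flows in a short range. We then make the loads integral by the random subset-sum argument of Erd\H{o}s and R\'enyi \cite{Erdos1965}.

\begin{thm}\label{thm.Sparse}
There is an absolute constant $C$ such that every $z\in\R^n$ with $n\ge100$ is orderable on a graph of maximum degree at most $C\log^5n$.
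\end{thm}
\begin{proof}
By Theorem \ref{thm.Dense}, and by enlarging $C$, we may assume that $n$ exceeds any fixed constant. Put $s=\lceil6\log n\rceil$, $\Delta=s^2$ and $Q=n^2$.

\emph{Step 1: pairs of varied lengths.} Let $U$ be a set of $M\ge16s$ vertices, and let $J=128s^2$. Sort the pairs inside $U$ by length, and cut the list into at most $J$ runs of at most $\lceil M^2/(2J)\rceil\le M^2/J$ pairs each. We claim that every $Z\subseteq U$ with $|Z|\ge M/4$ has a vertex whose pairs inside $Z$ meet at least $s$ runs.

Suppose not. Let $n_j$ be the number of vertices covered by the pairs of run $j$ that lie inside $Z$. Then $\sum_jn_j\le s|Z|$. The number of pairs of run $j$ inside $Z$ is at most
\[
\min\{n_j^2/2,\ M^2/J\}\le n_jM/\sqrt{2J}=n_jM/(16s).
\]
Summing over $j$ gives $|Z|(|Z|-1)/2\le|Z|M/16$. Hence $|Z|\le1+M/8<M/4$, a contradiction.

We use the claim to remove $\lceil M/2\rceil$ vertices from $U$, one at a time. At each step, let $Z$ consist of the remaining vertices that have been chosen as a partner fewer than $2s$ times during this round. Remove a vertex $v$ given by the claim, and record a set $\mathcal A_v$ of $s$ pairs, from different runs, that join $v$ to partners in $Z$. Before each step, fewer than $M/2$ vertices have been removed. So fewer than $M/4$ have been partners $2s$ times, and $|Z|\ge M/4$ as required.

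Start with $U=\V$ and repeat such rounds on the remaining vertices until fewer than $16s$ are left. This takes at most $\log n$ rounds. Join the vertices that are left by a path $P$. Let $\mathcal A$ be the union of $P$ and all the $\mathcal A_v$. Its maximum degree is at most $s+2s\log n+2\le\Delta$.

Now sort \emph{all} pairs by length. Cut this list at every length threshold used in any round, and also just before and just after each pair of $P$. This gives $B=O(s^3)$ consecutive \emph{cells}. The pairs of each $\mathcal A_v$ lie in different cells, and each pair of $P$ is alone in its cell.

\emph{Step 2: the flows.} Let $\mathrm{rk}(e)\in\{1,\dots,Q-1\}$ be the position of the pair $e$ in the sorted list. For $e$ in the $j$th cell, set
\[
g_e=2B+2(j-1)+\frac{\omega_j+\mathrm{rk}(e)}{Q},\qquad \omega_j\in\{0,\dots,Q-1\}.
\]
For any choice of the $\omega_j$, these numbers increase strictly with length and lie in $(2B,4B)$.

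Choose the $\omega_j$ independently and uniformly. A pair $e\in\mathcal A_v$, if used as a descending edge, contributes $\pm Qg_e$ to $Q\ell_v$. Modulo $Q$, these $s$ contributions are independent and uniform. Their sums over the nonempty subsets of $\mathcal A_v$ are uniform. The sums are also pairwise independent, since of two distinct subsets one has an element that the other lacks. So the number of nonempty subsets with a given sum has mean $(2^s-1)/Q$ and variance at most that mean. By Chebyshev's inequality it is zero with probability at most $Q/(2^s-1)$.

There are at most $nQ$ choices of a vertex and a residue, and $nQ^2=n^5<2^s-1$. We may therefore fix the $\omega_j$ so that the subset sums of every $\mathcal A_v$ cover all residues modulo $Q$. This property does not involve the cells of $P$, whose $\omega_j$ remain free.

\emph{Step 3: the descending layer.} Split $\V$ into its $\lfloor n/2\rfloor$ lowest vertices and the rest, and number each half from $1$. Join the $i$th lower vertex to the $j$th upper vertex whenever $|i-j|\le4\Delta$ and the pair is not in $\mathcal A$. The resulting graph $\HH_0$ has degrees between $3\Delta$ and $8\Delta+1$. Consecutive lower vertices have at least $4\Delta-2\Delta>0$ common neighbours, so $\HH_0$ is connected.

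Start from $\HH_0$, with all edges descending and carrying the flows $g_e$. Visit the removed vertices in their order of removal. At $v$, add a subset of $\mathcal A_v$ that makes $\ell_v$ an integer. No later addition touches $v$. Finally add $P$. Moving along it, choose the free parameter of each edge so that the load of its first endpoint is an integer. The load of the last vertex is then an integer too, because the loads sum to zero. Call this graph $\HH$.

Every upper vertex has $\ell_v\ge3\Delta\cdot2B-\Delta\cdot4B>0$, and likewise every lower vertex has $\ell_v<0$. Both $|\ell_v|$ and $\deg_\HH v$ are at most $\Lambda=4B(9\Delta+1)=O(\log^5n)$.

\emph{Step 4: the ascending layer.} The numbers $|\ell_v|$ have the same sum on the two halves. So there is a bipartite multigraph $\mathcal Y$ between the halves with degrees $|\ell_v|$, and it has at least $n/2$ edges. Choose $\mathcal Y$ so that $\HH\cup\mathcal Y$ covers as many distinct pairs as possible.

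Suppose that an edge $ij$ of $\mathcal Y$, with $i$ lower and $j$ upper, is parallel to another edge of $\HH\cup\mathcal Y$. Each of $i,j$ has at most $2\Lambda$ neighbours in $\HH\cup\mathcal Y$, and each neighbour meets at most $\Lambda$ edges of $\mathcal Y$. For large $n$ we have $4\Lambda^2<n/2$. Hence $\mathcal Y$ has an edge $i'j'$, with $i'$ lower, such that $i'$ is not adjacent to $j$ and $j'$ is not adjacent to $i$. Replacing $ij,i'j'$ by $ij',i'j$ preserves the degrees, covers two new pairs and uncovers at most one. This contradicts the choice of $\mathcal Y$.

Thus $\HH\cup\mathcal Y$ is simple and has maximum degree at most $2\Lambda$. Oriented upward, $\mathcal Y$ is the required ascending layer.
\end{proof}

\subsection{Cluster Synthesis with Identical Controllers}
We can now state the main result.

\begin{thm}\label{thm.Main}
Let $\ys\in(\R^p)^n$ be a target. Suppose that $n\ge100$, or that $\ys$ has $K\ge2$ clusters, each with more than $K$ agents. Then there are a connected graph $\G$ of maximum degree at most $C\log^5n$, with $C$ an absolute constant, and a smooth map $q$, both depending only on $\ys$, with the following properties. The controller \eqref{eq.Controller} is MEIP. If it is placed on every edge, then for any agents, input $\mathrm w$ and gain $\alpha>0$ satisfying \eqref{eq.Conditions}, and from every initial condition:
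\begin{enumerate}
\item[i)] under Assumption \ref{as.1} with $\kappa=0$, $y_i(t)\to\ys_i+\mathrm y_0$ for all $i$;
\item[ii)] under Assumption \ref{as.2} with $\kappa=1$, $y_i(t)-y_j(t)\to\ys_i-\ys_j$ for all $i,j$.
\end{enumerate}
\end{thm}
\begin{proof}
A vector $\xi$ as in Proposition \ref{prop.Fit} exists, since it only has to avoid finitely many hyperplanes. The projected vector $z$ has the same clusters as $\ys$. It is orderable by Theorem \ref{thm.Sparse} if $n\ge100$, and by Proposition \ref{prop.Large} otherwise. In the latter case $6\le n<100$, so the degree bound holds after enlarging $C$. Proposition \ref{prop.Fit} supplies $q$, and Propositions \ref{prop.Passive} and \ref{prop.Convergence} give the conclusions.
\end{proof}

\begin{cor}\label{cor.Synthesis}
Let $\ys$ be as in Theorem \ref{thm.Main}, and let Assumption \ref{as.1} hold. For a fixed input $\mathrm w$, the following are equivalent.
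\begin{enumerate}
\item[a)] Some graph and some controllers, possibly different on each edge, make $\ys$ a steady-state output.
\item[b)] Condition \eqref{eq.Necessary} holds.
\item[c)] Some connected graph and one common MEIP controller make $\ys$ a steady-state output, and $y(t)\to\ys$ from every initial condition.
\end{enumerate}
In particular, cluster synthesis is solvable whenever each $\ys_i$ is a steady-state output of $\Sigma_i$.
\end{cor}
\begin{proof}
We saw that a) implies b), and c) clearly implies a). Given b), apply Theorem \ref{thm.Main} with $\mathrm y_0=0$ and $\alpha$ large. The steady-state was constructed in the proof of Proposition \ref{prop.Convergence}. For the last claim, choose any $\us_i\in k_i^{-1}(\ys_i)$ and let $\mathrm w$ be their average.
\end{proof}

\begin{rem}\label{rem.Robust}
One motivation for symmetry in \cite{Sharf2019} is that the clusters survive an error in the common agent model. Theorem \ref{thm.Main} also tolerates errors that differ between agents. For instance, let $p=1$, let Assumption \ref{as.1} hold, and let each $k_i^{-1}$ be a continuous increasing bijection of $\R$. For any $\mathrm w$, exactly one $\mathrm y_0$ satisfies the first two conditions of \eqref{eq.Conditions}. As long as the gain inequality holds, model errors change only this common offset. The clusters and the differences between their values stay exact.
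\end{rem}

\begin{rem}
The number of edges in Theorem \ref{thm.Main} is within a factor $O(\log^5n)$ of the $n-1$ needed for connectivity. By contrast, a connected graph with two automorphism orbits of sizes $r$ and $r+1$ has at least $r(r+1)$ edges \cite[Thm.~2]{Sharf2022b}.
\end{rem}

\section{Case Studies}\label{sec.Cases}
In both examples the agents are $\dot x_i=-x_i+u_i$, $y_i=x_i$, as in the synthesis example of \cite{Sharf2019}. The target has three clusters, of sizes $r_1,r_2,r_3$, at the values $0,2,3$ respectively. Condition \eqref{eq.Necessary} forces $\mathrm w=(2r_2+3r_3)/n$.

\subsection{Targets That Symmetry Cannot Reach}

\begin{prop}\label{prop.Impossible}
Let $r_1,r_2,r_3$ be pairwise coprime, with $r_1\le r_3\le r_2$ and $r_3<2r_1$. Suppose that the three clusters are the orbits of a group of orientation-preserving automorphisms of $\G$. Then no common MEIP controller and common input make the target a steady-state output.
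\end{prop}
\begin{proof}
Suppose that such a steady-state exists, and let $\gamma$ be the steady-state relation of the controller. The number of edges from cluster $i$ to another cluster $j$ is divisible by both $r_i$ and $r_j$. So two clusters are either not joined, or completely joined in one direction. For $i<j$, let $F_{ij}$ be the average flow per edge in the direction from cluster $i$ to cluster $j$, with $F_{ij}=0$ if they are not joined. Averaging \eqref{eq.Loop} over each cluster gives
\begin{equation}\label{eq.Three}
r_2F_{12}+r_3F_{13}=\mathrm w,\qquad r_1F_{12}-r_3F_{23}=2-\mathrm w,\qquad r_1F_{13}+r_2F_{23}=3-\mathrm w .
\end{equation}
All three right-hand sides are positive, because $r_3<2r_1$.

We may assume that all descending edges carry nonnegative flow. Indeed, if one carries negative flow, then so do all ascending edges, by monotonicity. In that case we reverse every edge and replace $\gamma$ by $\{(-\zeta,-\mu):(\zeta,\mu)\in\gamma\}$, which leaves the $F_{ij}$ unchanged. A positive $F_{ij}$ is now carried by ascending edges. A shorter edge has a larger drop in either orientation, so it carries at least as much flow. Thus
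\begin{equation}\label{eq.Rule}
F_{ij}>0\ \text{ and }\ kl\text{ shorter than }ij\quad\Longrightarrow\quad F_{kl}=0\ \text{ or }\ |F_{kl}|\ge F_{ij}.
\end{equation}
Here the pairs $23$, $12$, $13$ have lengths $1$, $2$, $3$.

We claim that $F_{12},F_{23}\ge0$. If $F_{13}\le0$, this follows from the first and third equations of \eqref{eq.Three}. If $F_{13}>0$, a negative value would be at most $-F_{13}$ by \eqref{eq.Rule}. This contradicts the same equations, as $r_2\ge r_1,r_3$.

The second equation and $r_1\le r_3$ now give $F_{12}>F_{23}$, so $F_{23}=0$ by \eqref{eq.Rule}. But then $F_{13}=(3-\mathrm w)/r_1>(2-\mathrm w)/r_1=F_{12}>0$, contradicting \eqref{eq.Rule}.
\end{proof}

For sizes $(1,1,1)$ the trivial group qualifies, so no graph works. Some size restriction in Theorem \ref{thm.Main} is therefore necessary. The sizes $(r,r+2,r+1)$ satisfy the hypotheses for every odd $r\ge3$, so symmetric designs fail for arbitrarily large networks. Corollary \ref{cor.Synthesis} solves all of these instances with $r\ge5$.

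\subsection{A Design for Eighteen Agents}
Take the sizes $(5,7,6)$, and run a directed cycle through each cluster. Completely join four agents at value $0$ to four agents at value $2$. Completely join three agents at value $2$ to three agents at value $3$. In each of these bipartite graphs, let one perfect matching descend and the other edges ascend. Assign flows by drop:
\[
\begin{array}{c|ccccc}
d_e&-2&-1&0&1&2\\ \hline
\sigma_e&12&15&21&30&36
\end{array}
\]
Since $3\cdot12=36$ and $2\cdot15=30$, this is an ordered circulation, on a graph with $43$ edges.

Let $q$ be any nondecreasing Lipschitz function that equals $d_e$ on $[\sigma_e-1,\sigma_e+1]$ for each column of the table. We have $\mathrm w=16/9$ and $\sum_i|\ys_i-\mathrm w|=160/9<18$. By Proposition \ref{prop.Convergence}, the common controller
\[
\dot\eta=\zeta-q(\eta),\qquad\mu=18\eta
\]
drives the three clusters to $0$, $2$ and $3$ from every initial condition. By Proposition \ref{prop.Impossible}, no design with these clusters as automorphism orbits can do so.

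\section{Conclusion}
We reduced cluster synthesis with identical controllers to the existence of ordered circulations, and constructed such circulations for all targets with at least $100$ agents. For these networks, under Assumption \ref{as.1}, requiring identical controllers does not shrink the set of achievable steady-state outputs, and polylogarithmic degree suffices. Several questions remain. We have not decided the cases $4\le n\le99$ with small clusters. The constant in the degree bound is large, and we do not know whether bounded degree is always possible. Finally, the designs rely on circulating flows that may be large, and we make no claim about their behaviour when agents or edges are lost.

\end{document}
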